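# Lower Bounds for Almost Simple Lines in Line Planning and for the Snake Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A line in a transport network is *almost simple* with *window* $r$ if any $r$ consecutive nodes on it are distinct. Borndörfer, Grötschel, and Pfetsch suggested such lines as a mild extension of their line-planning model. We construct networks with $n$ nodes and two modes in which every optimal solution of the resulting LP relaxation uses a line with $n^{\Omega(n)}$ edges. The cause lies in an unweighted problem, the *Snake Game*, which asks for an almost simple walk between two given paths of an undirected graph. We prove that every property of $m\times m$ binary matrices that is decidable in space $O(m\log m)$ reduces to this game on $O(m)$ nodes. We also prove, without any assumption, that the deterministic space complexity of the game is $\Theta(n\log n)$. If linear-space computations need exponential time, then the known $r^{O(r)}n^{O(1)}$ algorithm for the game is optimal up to the constant in the exponent, and $\log n/\log\log n$ is the largest order of windows for which the LP relaxation is polynomially solvable.

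## 1 Introduction

*Line planning* selects routes and frequencies for the vehicles of a public transport system. In the model of Borndörfer, Grötschel, and Pfetsch [2], routes are simple paths that are generated by column generation. Lines with at most $k$ edges can be priced by color coding in time $2^{O(k)}n^{O(1)}$. The LP relaxation is therefore polynomially solvable for $k\in O(\log n)$.

In their discussion of line routes, the authors propose to study *almost simple* lines, which may return to a node once a given interval has passed. One might expect the window $r$ to take over the role of $k$, since a line only has to remember its last $r$ nodes. However, it must also remember their order, which determines when each node may be used again.

This article shows that the order can serve as a read-write memory of $\Omega(r\log r)$ bits, even in an undirected graph with $O(r)$ nodes and no weights. We obtain three results.

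- In the Snake Game on $n$ nodes, shortest solutions can have $n^{\Omega(n)}$ moves. The game can be decided in space $O(n\log n)$, but not in space $o(n\log n)$. It is a hardest problem among the graph problems with this space bound.
- With almost simple lines and two modes, every optimal solution of the LP relaxation may need a line with $n^{\Omega(n)}$ edges. Every state graph for pricing these lines then has $n^{\Omega(n)}$ states.
- The LP relaxation is polynomially solvable for $r\in O(\log n/\log\log n)$. This range cannot be enlarged, provided that linear-space computations need exponential time.

The LP results concern exact optimization in general networks.

Section 2 reviews earlier work, and Section 3 defines the problems. Section 4 treats the Snake Game. Section 5 transfers the results to line planning, and Section 6 lists what remains open.

## 2 Related Work

Walks without short cycles are a standard relaxation of simple paths in column generation. Irnich and Villeneuve [8] give a labeling algorithm for them.

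De Biasi and Ophelders [3] proved that the Snake Game is PSPACE-complete on grid graphs. Gupta, Sa'ar, and Zehavi [6] solved it in time $r^{O(r)}n^{O(1)}$ by an ordered version of the color coding of Alon, Yuster, and Zwick [1]. Our upper bound for pricing, Proposition 5.1, adapts their technique.

The closest lower bound is due to Fluschnik, Kellerhals, and Renken [4]. They study walks in node-colored digraphs on which no *color* repeats within a window. Under the Exponential Time Hypothesis (ETH), they exclude time $2^{o(r\log r)}n^{O(1)}$. The idea of storing a permutation in the window is theirs. Their construction gives the same color to many nodes, so a walk can use a shared color and still know its place in the construction. In our setting the shared resources are the nodes themselves, and a walk that enters one may leave it along any edge. We know of no earlier superexponential lower bound for this case. We do not use ETH, for which refutations were announced in 2026; see [9].

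Our encoding of Boolean formulas is in the spirit of the constraint logic of Hearn and Demaine [7]. The observation that a deterministic machine may safely be run in both directions goes back to Lewis and Papadimitriou [10].

## 3 Line-Planning Model

Let $r\ge3$. A walk $(v_0,\dots,v_q)$ is *$r$-almost simple* if $v_i\ne v_j$ whenever $0<j-i<r$.

As in [2], we are given an undirected multigraph on $n$ nodes whose edges are partitioned into *modes*. Each mode has a set of terminals. A *line* is an $r$-almost simple walk within one mode between two different terminals of that mode. It traverses edge $e$ exactly $\ell_e$ times and has vehicle capacity $\kappa_\ell$. Its cost $\gamma_\ell$ is a fixed-cost term of its mode plus $\sum_e c_e\ell_e$.

Passengers follow directed paths, and each edge $e$ provides two opposite arcs $a$ with $e(a)=e$. Let $\mathcal P_{st}$ be the set of paths from $s$ to $t$, and let $\mathcal P_a$ be the set of paths using $a$. With traveling times $\boldsymbol\tau$, demands $d_{st}$, and frequency bounds $\Lambda_e$, the LP relaxation is

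$$
\begin{aligned}
\text{(LP)}\qquad \min\ \boldsymbol\tau^{\mathrm T}\boldsymbol y+\boldsymbol\gamma^{\mathrm T}\boldsymbol f&\\
\boldsymbol y(\mathcal P_{st})&=d_{st} &&\text{for all OD-pairs }(s,t),\\
\boldsymbol y(\mathcal P_a)-\textstyle\sum_\ell\kappa_\ell\,\ell_{e(a)}f_\ell&\le0&&\text{for all arcs }a,\\
\textstyle\sum_\ell \ell_ef_\ell&\le\Lambda_e&&\text{for all edges }e,\\
\boldsymbol f,\boldsymbol y&\ge0.
\end{aligned}
$$

All data are nonnegative rationals. For simple lines, this is the relaxation of [2].

**Length Bound:** Only lines with at most $L$ edges are columns of (LP). The number $L$ is part of the input and is written in binary.

**State Graphs:** A *state graph* for a mode is a digraph with start and end states whose arcs are labeled with network edges. Its start-to-end walks must spell exactly the lines of the mode, regardless of length. Pricing is then a shortest walk problem. The color-coding algorithm of [2] corresponds to a state graph with $2^{O(k)}n\log n$ states for simple lines with at most $k$ edges.

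**Snake Game:** A *position* in a simple undirected graph $G$ is a directed simple path with $r$ nodes. Its last node is the *head*. A position $P$ *reaches* $P'$ in $q$ *moves* if some $r$-almost simple walk with $q+r$ nodes starts with $P$ and ends with $P'$. This relation is transitive. The problem SNAKE asks, given $(G,r,P,P')$, whether $P$ reaches $P'$.

**Hypothesis:** Our lower bounds on running time, apart from one explicit reduction, use the following statement.

> (H) For some $\varepsilon>0$, some property of $m\times m$ binary matrices can be decided in space $O(m\log m)$ but not in time $O(2^{\varepsilon m\log m})$.

It holds if, for some $\varepsilon>0$, some language in $\mathrm{DSPACE}(N)$ cannot be decided in time $O(2^{\varepsilon N})$. Indeed, one can write an $N$-bit word into a matrix with $m\log m\in\Theta(N)$. Throughout, algorithms are deterministic, and space bounds do not count the read-only input.

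## 4 Almost Simple Walks

### 4.1 Reversibility

A position is *cyclic* if it is a subpath of a simple cycle. The positions on one oriented cycle all reach each other.

**Proposition 4.1.** *If a cyclic position $P$ reaches a cyclic position $P'$, then $P'$ reaches $P$. Moreover, SNAKE can be decided in space $O(n\log n)$.*

*Proof.* Take a walk from $P$ to $P'$ and continue it forever around a cycle containing $P'$. We show that, whenever the current position lies on an oriented cycle $C$, some later position is cyclic and reaches it. By induction, some position after $P'$ then reaches $P$, which proves the first claim.

If the next move follows $C$, there is nothing to show. Otherwise, the walk leaves $C$ at a node $u$. Follow it to the first node $w$ that lies on $C$ or has been visited since leaving $u$.

Suppose that $w\in C\setminus\{u\}$. The excursion and the forward arc of $C$ from $w$ to $u$ form a cycle $C'$. The last $r$ nodes are distinct, so they lie consecutively on $C'$. To return, follow $C'$ up to $u$ and then follow $C$. Repeated nodes on this return walk are at least $\min\{|C|,|C'|\}\ge r$ steps apart.

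Otherwise, the excursion consists of a possibly trivial path from $u$ to $w$, followed by a cycle $C'$ through $w$. We have $|C'|\ge r$, so the position lies on $C'$. To return, go back along the path to $u$ and then follow $C$. Each new repetition encloses a full turn around $C'$ or $C$.

For the second claim, note that the first repetition on any stretch of the walk closes a simple cycle with at least $r$ nodes. Hence, a cyclic position occurs within any $n$ consecutive moves. Define an undirected graph on the cyclic positions by joining two of them if one reaches the other in at most $n$ moves. By the first claim, positions in the same component reach each other.

Thus, $P$ reaches $P'$ if and only if it does so in at most $n$ moves, or there are cyclic positions $Q,Q'$ in one component such that $P$ reaches $Q$ and $Q'$ reaches $P'$, each in at most $n$ moves. The graph has $2^{O(n\log n)}$ vertices. Cyclicity and reachability in $n$ moves can be tested by enumeration in space $O(n\log n)$. The claim follows because connectivity in an undirected graph with $N$ vertices is decidable in space $O(\log N)$ [11]. □

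### 4.2 Slots

Our graphs consist of a ring of *slots* and a set of *tokens*. A slot has an *entry* node, an *exit* node, and a *size* of 1 or 2. The exit of each slot is joined to the entry of the next one, in cyclic order, by a *spacer*. This is a path with eight inner nodes, all of degree two. All remaining nodes are tokens, and every edge outside the spacers is incident to a token.

A *filling* of a slot is an entry-to-exit path whose inner nodes are tokens, as many as the size of the slot. A *placement* is a choice of pairwise disjoint fillings for all slots. Together with the spacers, it forms a cycle. All these cycles have the same number $r$ of nodes, which we take as the window. The *position of a placement* is its cycle, read so that it ends at the entry of the first slot.

A *refill* changes the filling of one slot and yields another placement. A token is *available* to a slot if no other slot holds it. We require the following condition.

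> (R) In every placement and for every slot, the available tokens induce no path with more than seven nodes, and every entry-to-exit path through available tokens is a filling.

**Proposition 4.2.** *Assume (R). If the position of a placement $\Pi$ reaches that of $\Pi'$ in $q$ moves, then at most $q$ refills transform $\Pi$ into $\Pi'$. Conversely, a refill can be carried out in $r$ moves if each token of the new filling was unused or keeps its place.*

*Proof.* Continue the walk forever around the cycle of $\Pi'$, so that it never gets stuck. Suppose that the last $r$ nodes form the cycle of a placement and that the head is at the entry of a slot. The $j$-th next node must lie off this cycle or be among the first $j$ nodes that follow the head on the cycle.

For $j\le8$, this leaves only available tokens, the exit of the slot, and inner nodes of the next spacer. The latter are adjacent neither to tokens nor to this entry. By (R), the walk therefore arrives at the exit after at most seven tokens, and it has traversed a filling. The last $r$ nodes again form the cycle of a placement.

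During the next eight moves, the only nodes of this new cycle that become usable are the inner nodes of the spacer. If the walk moved from the exit to a token, it could visit at most seven unused tokens and would then be stuck. So it follows the spacer to the next entry. Induction proves the first claim.

For the converse, go around the ring once, using the new filling. Each node of this lap is either off the old cycle or was visited exactly $r$ steps earlier. □

### 4.3 Variables and Permutations

Let $b$ and $c$ be positive integers. A *group* is an element $g\in[b]^c$, and an *address* is a pair $h=(g,i)\in[b]^{c+1}$. Let $\varphi$ be a formula in conjunctive normal form in which no clause contains a variable twice. Its variables include $K_g$ for each group, $R_h$ for each address, and $V_1,\dots,V_b$. Its clauses include $\neg K_g\vee\neg V_v$ for all $g$ and $v$.

A *choice slot* for a set of tokens has size 1, and its entry and exit are adjacent to exactly these tokens. We build a graph from the following parts, with the slots in any cyclic order.

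**Literals:** Each literal has tokens $p_1,\dots,p_k$, called its *outputs*, where $k$ is the number needed below. It also has tokens $q_0,\dots,q_k$ and $d_1,\dots,d_k$, edges $p_jq_j$ and $q_{j-1}d_j$, and a *chain* of $k$ slots of size 2. The entry of slot $j$ is adjacent to $p_j$ and $q_{j-1}$, and its exit is adjacent to $q_j$ and $d_j$. The slot is *closed* if it holds $(p_j,q_j)$ and *open* if it holds $(q_{j-1},d_j)$.

**Variables:** Each variable has a choice slot for the tokens $q_0$ of its two literals. The literal whose token is held is *false*, and the other one is *true*.

**Clauses:** Each clause has a choice slot for one output of each of its literals. Outputs are private to a clause unless we declare them shared by several clauses.

**Memory:** Each group $g$ has *data tokens* $x_{g,0},\dots,x_{g,b}$. We reserve a further output $u_h$ of each literal $\neg R_h$ and a further output $z_v$ of each literal $V_v$, and call these *selectors*. We join $u_{g,i}$ to all data tokens of $g$, and $z_v$ to $x_{g,v}$ for every $g$.

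Each address $h=(g,i)$ has a *cell*, which is a slot of size 2. Its entry is adjacent to $u_h$ and $z_1,\dots,z_b$, and its exit is adjacent to the data tokens of $g$. We write $\pi_g(i)=v$ if the cell holds $x_{g,v}$. Finally, each group has a *lock*, which is a choice slot for $x_{g,0}$ and a private output of $K_g$.

**Proposition 4.3.** *This graph satisfies (R). Every placement defines an assignment that satisfies $\varphi$, and a refill changes at most one variable. In addition:*

1. *If $K_g$ is false, then $\pi_g$ is a permutation of $[b]$, and no single refill changes it.*
2. *If $R_{g,i}$ is true, then $\pi_g(i)\in[b]$ and $V_{\pi_g(i)}$ is true.*

*Proof.* If a literal is false, its token $q_0$ is taken, so its first slot is closed. By induction, its whole chain is closed and holds all its outputs. Hence, every clause slot holds an output of a true literal. A variable changes only when its own slot is refilled.

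If $K_g$ is false, the lock holds $x_{g,0}$. The $b$ cells of $g$ then hold the other $b$ data tokens, and none is unused. This gives (1). If $R_h$ is true, then $u_h$ is held by its chain. The cell must therefore hold $(z_v,x_{g,v})$ for some $v$ with $V_v$ true. This gives (2).

To prove (R), we first show that *each slot has at most one data token or at most one selector available.* If all $K_g$ are false, all data tokens are in use. If some $K_g$ is true, all $V_v$ are false. Then every $z_v$ is in its chain and every cell holds its own $u_h$, so all selectors are in use. Since a slot holds at most one token of each kind, the statement follows.

The edges within the literals form disjoint paths $p_jq_jd_{j+1}$, shortened at the ends of a chain. All other edges between tokens join a selector to a data token. Among the tokens available to a slot, these other edges form a star, and each selector carries a pendant path with at most two further nodes. Thus, a path of available tokens has at most seven nodes.

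It remains to check the entry-to-exit paths.

- The tokens of a choice slot lie in different components of the graph on all tokens. So each such path contains one token.
- For slot $j$ of a chain, the edges $p_jq_j$ and $q_{j-1}d_j$ lie in different components, because a literal has at most one selector. Both edges are bridges of the token graph, so they are the only choices.
- In a cell, the path starts with a selector and ends with a data token. It cannot enter a pendant path, so it alternates between the two kinds. It uses equally many of each, and hence exactly one of each. □

We will also need to perform changes deliberately. Keep the chains of true literals open. To make a true literal false, proceed as follows.

1. Move every clause slot, cell, or lock that holds one of its outputs to another token.
2. Close its chain from the last slot to the first.
3. Refill the slot of the variable, and open the opposite chain from the first slot to the last.

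If the new assignment satisfies $\varphi$, each affected clause has another true literal for step 1. A cell can exchange $u_{g,i}$ and $z_{\pi_g(i)}$ whenever the token it needs is unused.

If $K_g$ is true, the lock can release $x_{g,0}$. With this spare token, three refills exchange the data tokens of any two cells of $g$. We can thus produce any permutation and then return $x_{g,0}$ to the lock. All these refills meet the condition of Proposition 4.2.

### 4.4 Simulation of a Machine

Let $M$ be a deterministic Turing machine whose read-only input is a binary $m\times m$ matrix $X$. It has a binary work tape of $S$ cells, where $S$ is a constant multiple of $m\lceil\log m\rceil$, and it can detect the ends of its tapes. A *control* $\chi$ consists of its state and both head positions. There is a start control $\chi_0$ and a different accepting control $\chi_1$, in which $M$ halts.

We call $X$ *accepted* if the run from $\chi_0$ reaches $\chi_1$ for *some* initial content of the work tape. Let $T(X)$ be the least number of steps of such a run. Ordinary deterministic acceptance is the special case in which $M$ first clears its tape.

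**Theorem 4.1.** *For each such machine, one can map $X$ in polynomial time and space $O(m)$ to a SNAKE instance with $O(m)$ nodes in which $P$ reaches $P'$ if and only if $X$ is accepted. In that case, the least number of moves lies between $T(X)$ and $(T(X)+1)\,m^{O(1)}$. The ends of $P'$ are adjacent.*

*Proof.* We may assume that $m$ is large. Let $c$ be a constant fixed below. Choose $b$ with $b^{c+1}\in\Theta(m)$ such that
$$b^{c+1}\ge m\qquad\text{and}\qquad b^cB\ge S,\quad\text{where } B=\lfloor\log_2b!\rfloor.$$
This is possible because $\log b\ge(\log m)/(c+1)$. Pad $X$ with zeros and name its rows and columns by addresses. Pad the work tape to $b^c$ *blocks* of $B$ bits, one for each group. The *code* of a block content $w$ is the permutation $\langle w\rangle$ of $[b]$ with lexicographic rank $w$, counted from zero.

*The control graph.* We define an undirected graph $\Gamma$ with edge labels. Its *main vertices* are the controls $\chi$ and the triples $(\chi,g,w)$ with $w\in\{0,1\}^B$. At a triple, block $g$ is called *loaded*. There are four kinds of connections.

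- A path of $b$ edges with new inner vertices joins $\chi$ to $(\chi,g,w)$. Its $i$-th edge is labeled $\mathrm{test}((g,i),\langle w\rangle(i))$.
- Each triple $(\chi,g,w)$ has a loop labeled $\mathrm{mix}(g)$.
- An edge labeled $\mathrm{read}(h,h',\beta)$ joins $(\chi,g,w)$ to $(\chi',g,w')$ if the following holds. Under $\chi$, the work head is in block $g$ and the input head is on entry $(h,h')$. On reading the input bit $\beta$, the machine passes to $\chi'$ and changes $w$ into $w'$.
- For $\chi\in\{\chi_0,\chi_1\}$, unlabeled edges join $(\chi,g,w)$ to $(\chi,g,w')$ for all $w\neq w'$.

This graph depends on $m$ but not on the entries of $X$. For $b\ge c$, its vertices and edges have unique encodings with $O(b^2)$ bits.

*The formula.* Labels are displayed on *interface variables*. These are $V_1,\dots,V_b$, four *type variables* $Z_{\rm test},Z_{\rm mix},Z_0,Z_1$, and variables $A_{j,\alpha},A'_{j,\alpha}$ for $j\in[c+1]$ and $\alpha\in[b]$. Write $A_h=\bigwedge_jA_{j,h_j}$. Define $A'_h$ in the same way, and $A_g$ using the first $c$ digits. A label is *displayed* if exactly the following interface variables are true.

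| Label | True variables |
|---|---|
| $\mathrm{test}(h,v)$ | $Z_{\rm test}$, $V_v$, those of $A_h$ |
| $\mathrm{read}(h,h',\beta)$ | $Z_\beta$, those of $A_h$ and $A'_{h'}$ |
| $\mathrm{mix}(g)$ | $Z_{\rm mix}$, those of $A_g$ |
| no label | none |

We add flags $F_0,F_1$, registers $U,U'$ for a vertex, registers $W,W'$ for an edge, and a variable $Y_h$ for each address. The formula $\varphi$ expresses the following conditions for all $g$, $h$, and $\beta$:

$$
\begin{aligned}
&F_0\vee F_1,\qquad F_0\Rightarrow U=U',\qquad F_1\Rightarrow W=W', &&\text{(i)}\\
&F_1\Rightarrow W\text{ is an edge of }\Gamma\text{ and its label is displayed}, &&\text{(ii)}\\
&F_0\wedge F_1\Rightarrow U\text{ is an end of }W, &&\text{(iii)}\\
&Z_{\rm test}\wedge A_h\Rightarrow R_h, &&\text{(iv)}\\
&Z_\beta\wedge A_h\Rightarrow\textstyle\bigvee\{Y_{h'}:X_{hh'}=\beta\}, &&\text{(v)}\\
&Y_h\Rightarrow A'_h, &&\text{(vi)}\\
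&K_g\Rightarrow F_1\wedge Z_{\rm mix}\wedge A_g\wedge\neg V_1\wedge\dots\wedge\neg V_b. &&\text{(vii)}
\end{aligned}
$$

For (ii) and (iii), take two Boolean circuits that check the conclusions, with separate variables for their gates. Write the gate equations and the output condition as clauses, and add the negated premise to each clause.

These circuits handle strings of $O(b^2)$ bits by polynomial-time operations. Hence, the clauses for (i)–(iii) can be written down in time polynomial in $b$, with an exponent that does not depend on $c$. We fix $c$ to be at least this exponent.

The clauses (v) share a single output of each $Y_{h'}$. All other outputs for clauses are private. Then (iv)–(vii) need $O(b^{c+1})$ slots and tokens, and the graph of Section 4.3 has $O(m)$ nodes.

For $\nu\in\{0,1\}$, define a placement $\Pi_\nu$ as follows. Set $U=U'=\chi_\nu$, make $F_0$ true and all other variables false, and let $\pi_g=\langle0\rangle$ for all $g$. The chains of true literals are open. Each cell holds its $u_h$, and each clause slot holds the output of its first true literal. Let $P$ and $P'$ be the positions of $\Pi_0$ and $\Pi_1$.

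The clauses (i)–(iii) can be stored in space $O(b^c)$, and the rest of the instance can be generated with counters of $O(\log m)$ bits. This gives the stated resource bounds.

*From walks to computations.* Suppose that $P$ reaches $P'$ in $q$ moves. By Propositions 4.2 and 4.3, at most $q$ refills lead from $\Pi_0$ to $\Pi_1$, and each changes at most one variable.

Define the *location* of a placement to be the edge $W$ if $F_1$ is true, and the vertex $U$ otherwise. By (i), a single change cannot alter $W$ while $F_1$ stays true, or $U$ while $F_0$ stays true. When $F_1$ changes, $F_0$ is true, and (iii) applies. Thus, the location moves only between an edge and one of its ends.

The labels have their intended meaning:

- On an edge $\mathrm{test}((g,i),v)$, condition (iv) makes $R_{g,i}$ true. Proposition 4.3(2) then gives $\pi_g(i)=v$.
- On an edge $\mathrm{read}(h,h',\beta)$, conditions (v) and (vi) give $X_{hh'}=\beta$.
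- By (vii) and Proposition 4.3(1), $\pi_g$ changes only on a loop $\mathrm{mix}(g)$.

We claim that, at a main vertex, $\pi_g$ is a code for every block $g$ that is not loaded. This defines a configuration of $M$: decode these blocks, and take the loaded block, if any, from the vertex.

The claim holds initially. Consider two consecutive visits to main vertices. A mix loop changes only the permutation of the loaded block, so it preserves the claim and the configuration. On a test path, no permutation changes. If the location returns to the same end, nothing has changed. If it crosses the path, all $b$ tests have succeeded. Then $\pi_g=\langle w\rangle$, and both ends define the same configuration. Crossing a read edge performs a step of $M$ on $X$, forward or backward. An unlabeled edge changes the tape under control $\chi_0$ or $\chi_1$. This proves the claim.

Take the first configuration with control $\chi_1$, and the last one before it with control $\chi_0$. They are connected by at most $q$ forward or backward steps of $M$. Every configuration has at most one successor, and the accepting one has none. By induction from the end, the run from each configuration of this sequence arrives at the accepting one, and its length changes by one at each step. Hence, $X$ is accepted and $T(X)\le q$.

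*From computations to walks.* Suppose that the location is a vertex and that all interface variables and all $R_h,Y_h,K_g$ are false. We can cross any incident edge whose test or read label, if it has one, is correct:

1. Write the edge into $W$ and $W'$, and give all gate variables the values they will need.
2. Set the required variables $A_{j,\alpha},A'_{j,\alpha},V_v$. Then set $R_h$ for a test or $Y_{h'}$ for a read. Then set the type variable.
3. Set $F_1$ and clear $F_0$. Write the other end into $U$ and $U'$, and adjust the gate variables of (iii). Set $F_0$ and clear $F_1$.
4. Undo step 2 in reverse order.

On a mix loop, we also set $K_g$ while $F_1$ is true, rearrange $\pi_g$ as we wish, and clear $K_g$.

Every assignment in this sequence satisfies $\varphi$. We realize each change by the refills described in Section 4.3, and return slots to private outputs as soon as possible. Only the cell or the clause (v) addressed by the current label ever needs a shared output, so no conflict arises.

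One step of $M$ is now simulated by loading the block under the work head, crossing a read edge, mixing $\pi_g$ into the code of the new content, and returning along a test path. In the same way, the unlabeled edges let us write any initial tape content at $\chi_0$ and clear the tape at $\chi_1$. Finally, we clear $W$, $W'$, and the gate variables, and adjust the clause slots to obtain $\Pi_1$. In total, this takes $(T(X)+1)m^{O(1)}$ refills, each of $r\in O(m)$ moves. □

**Corollary 4.1.**

(a) *For all large $n$, there is a solvable SNAKE instance with $n$ nodes that needs $n^{\Omega(n)}$ moves.*

(b) *SNAKE can be decided in space $O(n\log n)$, but not in space $o(n\log n)$.*

(c) *SNAKE can be decided in time $O(2^{\varepsilon n\log n})$ for every $\varepsilon>0$ if and only if (H) is false. In particular, (H) excludes time $r^{o(r)}n^{O(1)}$.*

*Proof.* For (a), let $M$ clear its tape and count to $2^{m\lfloor\log m\rfloor}$. Add isolated nodes to obtain exactly $n$ nodes.

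The upper bound in (b) is Proposition 4.1. By the space hierarchy theorem [12], some property of $m\times m$ matrices is decidable in space $O(m\log m)$ but not in space $o(m\log m)$. An algorithm for SNAKE in space $o(n\log n)$ would contradict this, since each bit of its input can be recomputed from $X$ in space $O(m)$.

In (c), fast algorithms for SNAKE refute (H) by Theorem 4.1. Conversely, a SNAKE instance can be written as a matrix with $O(n)$ rows and columns. If (H) is false, Proposition 4.1 therefore yields fast algorithms. The last statement follows from $r\le n$. □

## 5 Column Generation

### 5.1 Pricing of Almost Simple Lines

**Proposition 5.1.** *Each mode has a state graph with $r^{O(r)}n\log^2n$ states. The optimal value of (LP) can be computed in time $r^{O(r)}$ times a polynomial in the input length.*

*Proof.* By [1], one can construct $2^{O(r)}\log n$ colorings of the nodes with $2r$ colors such that every set of at most $2r$ nodes is colored injectively by one of them. Cut a walk into consecutive segments of $r$ nodes, and append an empty segment at each end. The walk is $r$-almost simple if and only if, for each pair of consecutive segments, one of the colorings repeats no color at a distance less than $r$.

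A state records the current node, the step number modulo $r$, and the colorings chosen for the two pairs that contain the current segment. It also records the color sequences of these pairs so far. To require different end terminals, it suffices to record one bit position in which their names differ, together with the bit of the first terminal. The resulting factor $O(\log n)$ is avoided by requiring instead that one of the colorings separates the two terminals. To implement this, we use the family for $2r+2$ nodes, store the color of the first terminal under the current colorings, and proceed for each terminal pair separately. For a fixed pair, nothing needs to be stored at all, and the bound on the number of states follows.

For each terminal pair, a line of minimum reduced cost with at most $L$ edges is found by $O(\log L)$ min-plus matrix products in this graph. We carry along its vector $(\ell_e)$, which has polynomial encoding length. Passenger paths are priced by Dijkstra's algorithm, as in [2]. This solves the separation problem for the dual of (LP). The ellipsoid method then needs polynomially many separation calls [5]. □

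Here and below, the size of a state graph is counted for one pair of terminals at a time. In the lower bound, the relevant mode has only two terminals.

### 5.2 Prescribing the Ends of a Line

A line starts at a terminal with no history, whereas SNAKE prescribes the first and last $r$ nodes. We enforce these through costs, using a variant of the node splitting in [2, Proposition 4.1].

**Proposition 5.2.** *From a SNAKE instance on $n$ nodes, one can construct in logarithmic space an instance of (LP) with two modes, $6n+2$ nodes, window $6r-5$, and no fixed costs. All costs, times, demands, capacities, and frequency bounds are integers between 0 and 8. The instance has a set of* perfect *lines with the following properties.*

1. *The perfect lines with $6q+1$ edges correspond to the $r$-almost simple walks with $q$ nodes that consist of $P$, a nonempty middle part, and $P'$.*
2. *The optimal value is less than $21n$ if some perfect line has at most $L$ edges, and equals $21n$ otherwise. Every solution of value less than $21n$ uses a perfect line.*

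*Proof.* The first mode is a *tram* with two new terminals $s$ and $t$. Replace each node $v$ by a hexagon $v^1,\dots,v^6$. Its edges have tram cost 0. We assign them *rewards* $\rho_e$, equal to 2 on $v^1v^2,v^3v^4,v^5v^6$ and to 1 on the other three edges. A simple path in the hexagon has reward at most 8. Equality holds exactly for the three Hamiltonian paths with ends
$$(v^2,v^3),\qquad(v^4,v^5),\qquad(v^6,v^1).$$
These will serve the first, middle, and last part of the walk.

Let $P=(p_1,\dots,p_r)$ and $P'=(o_1,\dots,o_r)$. We add the following tram edges, called *links*:

- $s\,p_1^2$, and $p_j^3p_{j+1}^2$ for $j<r$;
- $p_r^3v^4$ for each neighbor $v$ of $p_r$;
- $u^5v^4$ for each ordered pair $(u,v)$ of adjacent nodes;
- $v^5o_1^6$ for each neighbor $v$ of $o_1$;
- $o_j^1o_{j+1}^6$ for $j<r$, and $o_r^1\,t$.

The link at $s$ costs 0, the link at $t$ costs 7, and all other links cost 8.

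A tram line meets the leaves $s$ and $t$ only at its ends. Its links divide it into some number $q$ of *visits* to hexagons. Each visit is a simple path, because the window exceeds 6. The line has cost $\gamma_\ell=8q-1$ and total reward $\rho_\ell\le8q$. Hence,
$$\gamma_\ell-\rho_\ell\ge-1.$$
Call the line *perfect* if equality holds, that is, if every visit has reward 8.

Read a perfect line from $s$. It enters each hexagon at $v^2$, $v^4$, or $v^6$ and leaves it at $v^3$, $v^5$, or $v^1$, respectively. By the choice of links, it follows a walk in $G$ that consists of $P$, a nonempty middle part, and $P'$. Every such walk can be followed in this way.

It remains to compare the windows. Suppose that the walk in $G$ visits $v$ twice, $j$ steps apart. Each of the six nodes of the hexagon then recurs after at least $6j-5$ steps. The average of these six distances is $6j$, so one of them is at most $6j$. The window $6r-5$ is therefore respected if and only if $j\ge r$. This proves (1).

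The second mode is a *bus*. It has a parallel copy of each hexagon edge $e$, with cost $\rho_e$, and all hexagon nodes are its terminals. For each hexagon edge, one passenger wants to travel from one fixed end to the other. All traveling times are 2. All vehicle capacities and frequency bounds are 1. Serving each passenger by a one-edge bus line has value $\sum_e(2+\rho_e)=21n$.

Consider any feasible solution. Let $y_e$ be the part of the demand of $e$ that travels directly. Every other route takes time at least 4, so the total traveling time is at least $\sum_e\bigl(2+\rho_e(1-y_e)\bigr)$. By the capacity constraints, the bus cost is at least $\sum_e\rho_e\bigl(y_e-\sum_{\ell\text{ tram}}\ell_ef_\ell\bigr)$. Adding the tram cost, the objective is at least
$$21n+\sum_{\ell\text{ tram}}f_\ell(\gamma_\ell-\rho_\ell).$$
By integrality, only perfect lines contribute negative terms.

Conversely, suppose that a perfect line $\ell$ has $k\le L$ edges. Give it frequency $1/k$, and give the bus on each hexagon edge $e$ frequency $1-\ell_e/k$. With all passengers traveling directly, this is feasible and has value $21n-1/k$. □

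### 5.3 Lower Bounds

Consider the problem of deciding whether the optimal value of (LP) is below a given number.

**Theorem 5.1.** *The following statements hold for networks with $n$ nodes, even with two modes, data as in Proposition 5.2, and $L\le n^{O(n)}$.*

(a) *For all large $n$, there is an instance in which every optimal solution uses a line with $n^{\Omega(n)}$ edges. Every state graph for its tram mode has $n^{\Omega(n)}$ states.*

(b) *The decision problem cannot be solved in space $o(n\log n)$.*

(c) *Under (H), there is $\delta>0$ such that it cannot be solved in time $O(2^{\delta n\log n})$.*

(d) *Suppose that, for every $\delta>0$ and every polynomial bound on $L$, it can be solved in time $O(2^{\delta n\log n})$. Then subgraph isomorphism for graphs with $m$ nodes can be decided in time $O(2^{\varepsilon m\log m})$ for every $\varepsilon>0$.*

*Proof.* Combine Theorem 4.1 with Proposition 5.2. Since the ends of $P'$ are adjacent, a walk from $P$ to $P'$ can be extended by two laps to create a nonempty middle part. Hence, a perfect line exists if and only if $X$ is accepted. The shortest one then has between $T(X)$ and $(T(X)+1)m^{O(1)}$ edges. We always have $T(X)\le2^{O(m\log m)}$, so we can take $L=2^{Cm\lceil\log m\rceil}$ for a suitable constant $C$.

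Statements (b), (c), and the first part of (a) now follow as in Corollary 4.1.

For the second part of (a), give each arc of a state graph the cost of its edge minus its reward. Consider a walk in the state graph that spells a shortest perfect line. A closed subwalk cannot have negative weight, since repeating it would give a line with $\gamma_\ell-\rho_\ell<-1$. If it had nonnegative weight, deleting it would give a shorter perfect line. So the walk repeats no state.

For (d), let $X$ contain the two graphs. The machine interprets its initial work tape as a map between their node sets and checks in polynomial time that this map is an embedding. A polynomial value of $L$ then suffices. □

**Corollary 5.1.** *(LP) can be solved in polynomial time if $r\in O(\log n/\log\log n)$. Under (H), it cannot be solved in polynomial time for all windows $r\le\varrho(n)$ if $\varrho(n)\in\omega(\log n/\log\log n)$.*

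*Proof.* The first statement follows from Proposition 5.1. For the second, take an instance from Theorem 5.1(c) with $n_0$ nodes. Its window is at most $n_0$. Fix $\delta>0$ and add isolated nodes until there are $n=2^{\lceil\delta n_0\log n_0\rceil}$ nodes. Then $\log n/\log\log n\sim\delta n_0$, so $\varrho(n)\ge n_0$ for large $n_0$. A polynomial algorithm would solve the original instance in time $2^{O(\delta n_0\log n_0)}$, with a hidden constant independent of $\delta$. For small $\delta$, this contradicts Theorem 5.1(c). □

## 6 Conclusions

Color coding prices simple lines of length $k$ with $2^{O(k)}$ states, up to polynomial factors. For almost simple lines with window $r$, the corresponding number is $r^{\Theta(r)}$. The ability to store and process $\Omega(r\log r)$ bits is already present in unweighted undirected graphs, where it determines the space complexity of the Snake Game.

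We have not determined the constants in the exponents. Our networks have large degrees, and we make no claim about planar networks. Finally, the saving obtained from a perfect line in Proposition 5.2 can be very small, so our lower bounds do not exclude efficient approximation of (LP).
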